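# Constant-Factor Private $k$-Means from Private Averaging, in Any Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient differentially private algorithms for $k$-means with constant multiplicative error are known for Euclidean data, where they rely on hashing or dimension reduction, and for spaces small enough to enumerate. We show that a much weaker property of the space suffices. Suppose that one can privately find a point near a *single* tight cluster of $m$ points. Using this procedure and the distance function as black boxes, we solve $k$-means and $k$-median privately with constant multiplicative error and additive error $\tilde O(km+k^{O(1)})$. The running time is $k^{O(\log^\alpha k)}\operatorname{poly}(n)$, for any fixed $\alpha>0$.

The algorithm can be made polynomial time, either by moving the factor $k^{O(\log^\alpha k)}$ to the second additive term, or by losing a factor $O(\log\log k)$ in distances. Our hypothesis is essentially necessary, and the term $km$ cannot be improved in general. Applications include $\ell_\infty$, the spectral norm and the Ulam metric.

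## 1 Introduction

Let $S$ be a database of $n$ points in a metric space $(X,\operatorname{dist})$ of diameter at most $\Lambda$. In center based clustering we look for a set $C\subseteq X$ of at most $k$ centers with small

$$\operatorname{cost}_S(C)=\sum_{x\in S}\operatorname{dist}(x,C)^p .$$

The case $p=2$ is $k$-means and the case $p=1$ is $k$-median. We write $\operatorname{OPT}_S$ for the optimal cost. Without privacy, both problems have efficient constant-factor approximations in every metric space [13]. These algorithms choose their centers among the input points, which a private algorithm cannot do.

**Definition 1.1** ([6])**.** *Random variables $Z,Z'$ are $(\varepsilon,\delta)$-close if $\Pr[Z\in E]\le e^\varepsilon\Pr[Z'\in E]+\delta$ for every event $E$, and the same holds with $Z,Z'$ exchanged. An algorithm is $(\varepsilon,\delta)$-differentially private if its outputs on any two databases that differ in one entry are $(\varepsilon,\delta)$-close.*

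Privacy forces an additive error proportional to $\Lambda^p$, on top of the multiplicative error. Kaplan and Stemmer [11] gave the first efficient private algorithm with constant multiplicative error for Euclidean $k$-means. It isolates clusters by locality sensitive hashing and then averages each of them privately. We ask whether the first ingredient is needed. Is clustering possible wherever averaging is?

**Definition 1.2.** *An $(m,c,\delta)$-aggregator for $X$, where $c\ge1$, is an algorithm $\mathtt{Agg}(r;x_1,\dots,x_m)$ with output in $X$ such that for every $r>0$:*

1. *$\mathtt{Agg}(r;\cdot)$ is $(1,\delta)$-differentially private.*
2. *If $\{x_1,\dots,x_m\}$ has diameter at most $r$, then with probability at least $3/4$ the output is within distance $cr$ of $x_1$.*

An aggregator is told the scale of the cluster, and it need not be accurate in the presence of even one outlier. Our main result says that this is enough.

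**Theorem 1.3.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $2\le k\le n$. Suppose that $X$ has an $(m,c,\delta)$-aggregator with $m,c\le n$. Let $J,q,b$ be positive integers with $(qb)^J\ge\log_2 k$. There is an $(\varepsilon,\delta)$-differentially private algorithm that, with probability at least $1-\delta$, returns at most $k$ centers of cost at most*

$$O(cJ)^p\cdot \operatorname{OPT}_S+O\!\left(km\log^2\frac n\delta+k^{O(b)}\log^8\frac n\delta\right)\frac{\Lambda^p}{\varepsilon}.$$

*Its expected running time is $k^{O(q)}\operatorname{poly}(n)$, counting a distance evaluation or a call to $\mathtt{Agg}$ as one step. All hidden constants are absolute.*

Table 1 shows three settings. For the first two, take $J=\lceil1/\alpha\rceil$, set one of $q,b$ to $\lceil\log_2^\alpha k\rceil$, and set the other to $1$. For the third, take $q=1$ and $b=2$.

| Reference | Space | Multiplicative error | Additive error | Time |
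|---|---|---|---|---|
| Kaplan and Stemmer [11] | $\ell_2^d$ | $O(1)$ | $k^{1.01}d^{0.51}+k^{1.5}$ | polynomial |
| Ghazi et al. [9] | $\ell_2^d$ | near the non-private ratio | $k\sqrt d+k^{O(1)}$ | polynomial |
| Chaturvedi et al. [4], Dupré la Tour et al. [5] | $\ell_2^d$ | $O(1)$ | $k\sqrt d$ | polynomial |
| Ghazi et al. [8] | finite $X$ | $O(1)$ | $k\log\lvert X\rvert$ | $\operatorname{poly}(\lvert X\rvert,n)$ |
| **This work** | any | $O(1)$ | $km+k^{O(1)}$ | $k^{O(\log^\alpha k)}\operatorname{poly}(n)$ |
| **This work** | any | $O(1)$ | $km+k^{O(\log^\alpha k)}$ | polynomial |
| **This work** | any | $O((\log\log k)^2)$ | $km+k^{O(1)}$ | polynomial |

**Table 1**: Private $k$-means in the centralized model. Our rows assume an aggregator with $c=O(1)$. The additive errors omit $\Lambda$, $\varepsilon$ and logarithmic factors.

We do not obtain a constant ratio, polynomial time and additive error polynomial in $k$ all at once. That remains open. The exponent in $k^{O(1)}$ is large and we have not optimized it.

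### 1.1 Private clustering in new spaces

Aggregators are easy to build. Section 6 gives the following.

**Corollary 1.4.** *Theorem 1.3 applies, with $c=O(1)$ and a polynomial time aggregator, to:*

1. *the unit ball of $\ell_a^d$ for every $2\le a\le\infty$, with $m=\tilde O(\sqrt d)$;*
2. *the unit ball of $d\times d$ matrices in the spectral norm, with $m=\tilde O(d)$;*
3. *permutations of $d$ symbols in the Ulam metric, with $m=\tilde O(d)$.*

As far as we know, the only earlier route to a constant multiplicative error in $\ell_\infty^d$, or in the last two spaces, was to enumerate the space or a net of it. This takes time at least exponential in $d$.

Section 6 also shows that a private algorithm with nontrivial error for $1$-median on the balls of $X$ yields an aggregator. In this sense our hypothesis is necessary. Furthermore, Euclidean $k$-means with constant multiplicative error requires additive error $\tilde\Omega(k\sqrt d)$ when $\delta$ is small and $k$ is subexponential in $d$ [17]. So the term $km$ cannot be improved in general, up to logarithmic factors.

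### 1.2 An input point cannot serve as a pivot

The obvious reduction picks a random input point $a$ and applies the aggregator to a sample of the inputs near $a$. This is accurate but not private. The aggregator hides one of its inputs, whereas $a$ determines the distribution of all of them. Choosing $a$ at random does not help, because the balls around two nearby pivots may share only a small fraction of their points. The output can then identify the pivot.

### 1.3 Earlier approaches

Gupta et al. [10] gave a private local search algorithm for finite metrics, and its additive error was later improved; see [8]. These algorithms list all possible centers. Balcan et al. [2] made this approach efficient in Euclidean space by privately computing a short list of candidates. Kaplan and Stemmer [11], building on Nissim and Stemmer [15], used hashing to compute a list with constant multiplicative error. The sharper Euclidean results [4, 5, 9] first reduce the dimension. In all of these works, the regions in which the algorithm looks for clusters come from the public geometry of the space.

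For general metrics, the sample-and-aggregate framework of Nissim, Raskhodnikova and Smith [14] and the FriendlyCore procedure of Tsfadia et al. [18] isolate a cluster that contains most of the input. Nissim, Stemmer and Vadhan [16] handled minority clusters in $\mathbb R^d$ and asked for an extension to more general settings. For $k$-means we need to isolate a cluster containing only a $1/k$ fraction of the input, with a constant loss in radius.

### 1.4 Our techniques

We replace the pivot by many random input points, called *anchors*, which share the task of defining a region. The difficulty is to get many anchors into one region without letting any single point lead them there.

A randomly sampled point can be allowed to change the law of everything else by a factor $k^{O(1)}$, provided that $n$ is a larger power of $k$. This is a form of amplification by subsampling [12]. Steering one new sample into a region of mass $1/k$ uses up a factor $k^{\Theta(1)}$. So each anchor can afford to steer a constant number of new anchors. We build on this in three stages.

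**A tree.** We let each anchor steer a few children to its vicinity. The number of anchors then grows exponentially with the depth, while their spread grows only linearly. To branch faster, we replace each node by a *committee* of $q$ nearby points, found by rejection sampling, each of which carries a $1/q$ share of the influence. After $J$ levels we have $\Omega(\log k)$ anchors.

**Doubling at a fixed radius.** From here on the spread does not grow. Each generation of anchors defines a Gibbs distribution, from which we draw a generation twice as large. An entropy-regularized measure of spread can increase only through overfitting to the current anchors. With $s$ anchors the expected increase is $O(\sqrt{\log k/s})$, and these increases sum to a small constant.

**Aggregation.** We stop at $\tilde O(\sqrt m)$ anchors, which by advanced composition can steer $\tilde O(m)$ samples. A point has a noticeable chance of entering this large sample only in the round in which it gets covered. We charge it only for that round, as in the private set cover algorithm of [10]. This keeps the factor $k^{O(1)}$ away from $m$.

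An outer loop repeatedly discards the covered points, in the spirit of [11].

## 2 Preliminaries

Databases are multisets of at most $n$ points, where $n$ is public. We fix a public point $o\in X$, write $\mathcal B(x,r)$ for a closed ball, and write $(a)_+=\max\{a,0\}$. We assume exact real arithmetic.

We use two large absolute constants, choosing $C_1$ first and then $C_0$. Let

$$\ell=\lceil C_0\ln(n/\delta)\rceil .$$

A quantity is *negligible* if it is at most $n^{O(1)}e^{-\Omega(\ell)}$, with hidden constants independent of $C_0$. We take $C_0$ so large that every negligible quantity below is at most $\delta/100$.

We add to $X$ a symbol $\bot$ at infinite distance from everything, including itself. Let $\varphi_R(x,y)$ be $1$ if $\operatorname{dist}(x,y)>R$ and $0$ otherwise. When an argument of $\varphi_R$ is a distribution or a tuple, we average over it, independently for the two arguments. Thus $\varphi_R(A,y)$ is the fraction of entries of $A$ that are far from $y$. By the triangle inequality,

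$$\varphi_{2R}(\nu,\nu)\le2\varphi_R(\mu,\nu)\qquad\text{for all distributions }\mu,\nu.\tag{1}$$

We also use the Gibbs variational principle: the distribution $\nu\propto u\cdot e^{-\gamma f}$ minimizes $\mathbb E_\nu f+\operatorname{KL}(\nu\|u)/\gamma$.

### 2.1 Preliminaries from differential privacy

We use the Laplace and Gaussian mechanisms, and the fact that privacy parameters add up under adaptive composition. If $Z,Z'$ are $(\varepsilon_1,\delta_1)$-close and $Z',Z''$ are $(\varepsilon_2,\delta_2)$-close, with $\varepsilon_1,\varepsilon_2\le1$, then $Z,Z''$ are $(\varepsilon_1+\varepsilon_2,\,e(\delta_1+\delta_2))$-close.

**Theorem 2.1** (Advanced composition [7])**.** *For every $\delta>0$, the composition of $M$ algorithms that are each $(\varepsilon_0,0)$-differentially private is $(\varepsilon_0\sqrt{2M\ln(1/\delta)}+M\varepsilon_0(e^{\varepsilon_0}-1),\ \delta)$-differentially private.*

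### 2.2 Tilted samplers

**Definition 2.2.** *A tilted sampler of length $D$ consists of a partition of $D$ coordinates into consecutive blocks, and for each $j$ a positive function $F_j$ of the first $j$ blocks. It is run on a finitely supported distribution $u$. It draws the blocks in order, block $j$ from the product of copies of $u$ reweighted in proportion to $F_j$.*

*The sampler has sensitivity $K$ if there are numbers $a_{ij}$ such that changing coordinate $i$ changes $\ln F_j$ by at most $a_{ij}$, and $\sum_ja_{ij}\le\ln K$ for every $i$.*

The functions $F_j$ do not depend on $u$. Independent sampling is the case $K=1$.

**Lemma 2.3.** *Apply a $(1,\delta)$-differentially private algorithm $\mathcal M$ to the output of a tilted sampler of length $D$ and sensitivity $K$. Let $u,u'$ have total variation distance at most $\theta$, and suppose $\varepsilon'=4DK^2\theta\le1$. Then the results under $u$ and under $u'$ are $(\varepsilon',2\varepsilon'\delta)$-close.*

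*Proof.* Call a positive function *$L$-smooth* if changing one coordinate changes its value by a factor of at most $L$. For an $L$-smooth function $g$ of one coordinate, $\mathbb E_{u'}g-\mathbb E_ug\le\theta\sup g\le\theta L\,\mathbb E_ug$. Replacing $u$ by $u'$ one coordinate at a time, we get for an $L$-smooth function of $D'$ coordinates

$$\mathbb E_{(u')^{D'}}\,g\le e^{D'L\theta}\,\mathbb E_{u^{D'}}\,g,\tag{2}$$

and likewise with $u,u'$ exchanged.

Fix an event $E$ and let $g(\mathbf x)=\Pr[\mathcal M(\mathbf x)\in E]+\delta$. This function is $e$-smooth. Let $Z_j^u$ be the average of $F_j$ over block $j$ under $u$, which is a function of the earlier blocks. When the sampler runs on $u$, the expectation of $g$ is

$$\Phi(u)=\mathbb E_{u^D}\Big[g\prod_jF_j/Z_j^u\Big].$$

By (2), replacing every $Z_j^u$ with $Z_j^{u'}$ changes the integrand by a factor of at most $e^{DK\theta}$. Changing coordinate $i$ changes $\ln Z_j^{u'}$ by at most $a_{ij}$, so the new integrand is $eK^2$-smooth. By (2) again, replacing the outer measure costs a factor of at most $e^{eDK^2\theta}$. Hence $\Phi(u')\le e^{\varepsilon'}\Phi(u)$, and symmetrically. Finally, $(e^{\varepsilon'}-1)\delta\le2\varepsilon'\delta$. □

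## 3 Finding anchors

We may assume that $q,b\le\lceil\log_2k\rceil$. Set

$$\tau=10^{-3},\qquad\beta=C_1\ln k,\qquad\gamma=3\beta/\tau,\qquad s_1=\lceil\gamma/\tau^2\rceil,\qquad B=\lceil s_1/\log_2k\rceil\, qb .$$

Let $h$ be the least positive integer with $B^h\ge s_1$. The hypothesis $(qb)^J\ge\log_2k$ gives $h\le J$. Also $2\le B=O(qb)$ and $B^h\le Bs_1\le s_1^4$. Given a radius $r$, set

$$R_0=(8h+5)r,\qquad R=4R_0+r=O(Jr).$$

A *committee* is a $q$-tuple over $X\cup\{\bot\}$. For committees $Q,Q'$ define

$$F(Q)=e^{-\beta q\,\varphi_r(Q,Q)},\qquad H(Q,Q')=e^{-\beta(\varphi_{6r}(Q,Q')-2\tau)_+}.$$

For a tuple $A$ and a radius $\rho$, let $G_\rho(A)$ be the distribution proportional to $u(y)e^{-\gamma\varphi_\rho(A,y)}$.

---

**Algorithm `Anchors`**

**Input:** A finitely supported distribution $u$ on $X\cup\{\bot\}$ and a radius $r$.

1. Draw a pair $(Q,Q')$ from $u^{2q}$ reweighted by $F(Q)F(Q')H(Q,Q')$. Put $Q$ at the root of a complete $B$-ary tree of depth $h$.

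2. Going down the tree, draw each child $Q'$ of a node $Q$ from $u^q$ reweighted by $F(Q')H(Q,Q')$. Let $A_0$ be the concatenation of the leaves.

3. Draw a tuple $A_1$ of $s_1$ independent samples from $\nu_1=G_{R_0}(A_0)$.

4. For $i=1,2,\dots$: if $s_i\ge8\ell^2\sqrt m$, output $A_i$ and halt. Otherwise draw a tuple $A_{i+1}$ of $s_{i+1}=2s_i$ independent samples from $\nu_{i+1}=G_{2R_0}(A_i)$.

---

**Lemma 3.1.** *The draws of `Anchors` form a tilted sampler of length $O(\ell^2\sqrt m+\log^5k)$ and sensitivity $K=k^{O(b)}$. For every $u$, the algorithm can be implemented with $k^{O(q)}\ell^2\sqrt m$ samples from $u$ in expectation.*

*Proof.* The tree contributes $O(qs_1^4)$ coordinates and the generations contribute $O(s_1+\ell^2\sqrt m)$.

A member of a committee changes the logarithm of its factor $F$ by at most $2\beta$. It appears in at most $B+1$ factors $H$, and changes the logarithm of each by at most $\beta/q$. If it belongs to a leaf, it also changes each of the $s_1$ log-weights in Step 3 by at most $\gamma/|A_0|\le\gamma/s_1$. An entry of $A_i$, for $i\ge1$, changes its own log-weight by at most $\gamma$, and each of the $2s_i$ log-weights in the next generation by at most $\gamma/s_i$. So we may take $\ln K=3\gamma+3\beta+B\beta/q=O(b\log k)$.

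The weights in Steps 1 and 2 lie in $[e^{-3\beta q},1]$, and the other weights lie in $[e^{-\gamma},1]$. Rejection sampling gives the last statement. □

We now specify $u$. Let $U$ be a database and let $t\ge1$. For $y\in U$ let $\deg(y)=|U\cap\mathcal B(y,r)|$. The *base distribution* of $U$ is proportional to the weights

$$\omega(y)=\min\Big\{1,\frac{\deg(y)+t}{2t}\Big\}^{\ell}\quad(y\in U),\qquad\omega(\bot)=t.$$

**Observation 3.2.** *Adding a point to $U$ changes the base distribution by at most $2\ell/t$ in total variation.*

*Proof.* Each old weight is multiplied by a factor in $[1,e^{\ell/t}]$. The new weight is at most $1$, and the old total is at least $t$. Hence $u'(y)\ge e^{-(\ell+1)/t}u(y)$ for all $y$. □

**Lemma 3.3.** *Suppose that $|U|\le4kt$ and that some $P\subseteq U$ has $|P|\ge t$ and diameter at most $r$. Run `Anchors` on the base distribution of $U$. With probability at least $1/2$, the output $A$ satisfies $\varphi_R(A,y)\le1/10$ for at least $t/2$ points $y\in U$.*

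We prove the lemma in the next two subsections. Its hypotheses give $u(P)\ge1/(5k)$.

Call $y\in U$ *dense* if $\deg(y)\ge t/2$, and *sparse* otherwise. The sparse points have $u$-mass at most $n(3/4)^\ell$, which is negligible. Take a maximal set of dense points at pairwise distances greater than $2r$. Their $r$-balls are disjoint, so there are at most $8k$ of them. The dense points can therefore be partitioned into at most $8k$ *cells* of diameter at most $4r$. Call a cell *heavy* if its $u$-mass is at least $e^{-3\beta}$.

### 3.1 The tree

> **Event $E_1$ (over Steps 1 and 2):** There is a heavy cell $V$ such that $\varphi_{R_0}(A_0,y)\le\tau$ for every $y\in V$.

**Claim 3.4.** *Event $E_1$ occurs with probability at least $0.9$.*

*Proof.* Let $\pi$ be $u^q$ reweighted by $F$. Call a committee $Q$ *proper* if it has a member $a$ that lies in a heavy cell and satisfies $\varphi_r(Q,a)\le\tau$. The first such member is its *leader*.

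Since $F=1$ on $P^q$, the normalizing constant of $\pi$ is at least $(5k)^{-q}$. Thus

$$\pi\big(\varphi_r(Q,Q)>\tau\big)\le(5ke^{-\tau\beta})^q\le5ke^{-\tau\beta}.$$

If $\varphi_r(Q,Q)\le\tau$, then some member $a$ has $\varphi_r(Q,a)\le\tau$, and in particular $a\ne\bot$. Under $\pi$, the law of each member given the others is at most $e^{2\beta}u$. The cells that are not heavy have total $u$-mass at most $8ke^{-3\beta}$. So the $\pi$-probability of an improper committee is at most

$$\xi=5ke^{-\tau\beta}+8kqe^{-\beta}+\text{negligible}\ \le\ 1/2 .$$

It follows that some cell contains the leaders of a set of committees of $\pi$-mass at least $1/(16k)$. Any two of these committees have $\varphi_{6r}(Q,Q')\le2\tau$, and hence $H(Q,Q')=1$. Therefore $\mathbb E_{\pi\times\pi}H\ge(16k)^{-2}$.

The pair in Step 1 has law $\pi(Q)\pi(Q')H(Q,Q')/\mathbb E_{\pi\times\pi}H$. This law is symmetric, and Step 2 draws each child from its conditional law given the parent. By induction on the depth, every edge of the tree has this same law.

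Call an edge *good* if both of its committees are proper and $\varphi_{6r}(Q,Q')\le1/2$. A given edge fails to be good with probability at most $(16k)^2(2\xi+e^{-\beta/3})$. There are at most $2s_1^4$ edges. So some edge fails with probability at most $O(\beta^5k^3e^{-\tau\beta})$ plus a negligible term, where the hidden constant does not depend on $C_1$. For large $C_1$ this is at most $0.1$.

Suppose that all edges are good, and consider one of them. In more than half of its cross pairs, both members are within $r$ of their own leaders. In at least half, the two members are within $6r$ of each other. Some pair has both properties, so the two leaders are within $8r$.

Consequently, at least a $1-\tau$ fraction of each leaf lies within $(8h+1)r$ of the leader of the root. Let $V$ be the cell of that leader. It is heavy and has diameter at most $4r$. □

### 3.2 Doubling at a fixed radius

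Fix an outcome of Steps 1 and 2 in $E_1$. In this subsection $\varphi$ stands for $\varphi_{2R_0}$. Define the symmetric function

$$\Psi(\mu,\nu)=\varphi(\mu,\nu)+\frac{\operatorname{KL}(\mu\|u)+\operatorname{KL}(\nu\|u)}{\gamma},$$

and put $\nu_0=\nu_1$.

**Claim 3.5.** *For every generation $i\ge1$ we have $\mathbb E\,\Psi(\nu_{i-1},\nu_i)\le7\tau$.*

*Proof.* The distribution $u$ conditioned on $V$ has divergence at most $3\beta=\tau\gamma$ from $u$. Comparing it with $\nu_1$ in the variational principle gives

$$\varphi_{R_0}(A_0,\nu_1)+\operatorname{KL}(\nu_1\|u)/\gamma\le2\tau .$$

By (1), $\Psi(\nu_0,\nu_1)\le4\tau$.

Now let $i\ge1$ and condition on $A_0,\dots,A_{i-1}$. This fixes $\nu_{i-1}$ and $\nu_i$. The variational principle gives

$$\varphi(A_i,\nu_{i+1})+\frac{\operatorname{KL}(\nu_{i+1}\|u)}\gamma\le\varphi(A_i,\nu_{i-1})+\frac{\operatorname{KL}(\nu_{i-1}\|u)}\gamma .$$

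Let $\Delta(y)=\varphi(\nu_i,y)-\varphi(A_i,y)$ and $\bar\Delta=\mathbb E_{A_i}\mathbb E_{y\sim\nu_{i+1}}\Delta(y)$. Since $\mathbb E_{A_i}\varphi(A_i,\nu_{i-1})=\varphi(\nu_i,\nu_{i-1})$, we obtain

$$\mathbb E_{A_i}\Psi(\nu_i,\nu_{i+1})\le\Psi(\nu_{i-1},\nu_i)+\bar\Delta .$$

We bound $\bar\Delta$ by the standard information-theoretic argument for generalization (see, e.g., [19]). Pointwise, $\nu_{i+1}\le e^\gamma u$. For every $\lambda>0$, Jensen's inequality and Hoeffding's lemma give

$$e^{\lambda\bar\Delta}\le\mathbb E_{A_i}\mathbb E_{y\sim\nu_{i+1}}e^{\lambda\Delta(y)}\le e^\gamma\,\mathbb E_{y\sim u}\mathbb E_{A_i}e^{\lambda\Delta(y)}\le e^{\gamma+\lambda^2/(8s_i)} .$$

Taking $\lambda=\sqrt{8\gamma s_i}$ yields $\bar\Delta\le\sqrt{\gamma/(2s_i)}\le\tau2^{-i/2}$. The sum of these bounds over $i\ge1$ is less than $3\tau$. □

*Proof of Lemma 3.3.* Let $A=A_I$ be the output, and note that $I$ is not random. Let $a$ be the first entry of $A$. Given $E_1$, inequality (1) and Claim 3.5 give

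$$\mathbb E\,\varphi_{4R_0}(A,a)\le\mathbb E\,\varphi_{4R_0}(\nu_I,\nu_I)+1/s_I\le15\tau .$$

By Markov's inequality, $\varphi_{4R_0}(A,a)>1/10$ with conditional probability at most $0.15$. Since $\nu_I\le e^\gamma u$ and $e^\gamma=k^{O(1)}$, the probability that $a$ is sparse is negligible.

So with probability at least $1/2$ overall, $\varphi_{4R_0}(A,a)\le1/10$ and $a$ is not sparse. Then $a\ne\bot$, so $a$ is dense. Each of the at least $t/2$ points of $U\cap\mathcal B(a,r)$ satisfies the conclusion. □

## 4 Covering the dense clusters

For a tuple of anchors $A$ define

$$w_A(y)=e^{-\ell(\varphi_R(A,y)-1/10)_+},\qquad W(A)=\sum_{y\in U}w_A(y),\qquad \operatorname{core}(A)=\{y\in X:\varphi_R(A,y)<1/2\}.$$

Any two points of the core are within $R$ of a common anchor, so the core has diameter at most $2R$. Outside the core, $w_A\le e^{-0.4\ell}$.

---

**Algorithm `Cover`**

**Input:** A database $U$, a radius $r$, and a number $t$.

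Repeat the following round at most $41k$ times.

1. Run `Anchors` independently $\ell$ times on the base distribution of $U$, obtaining $A^1,\dots,A^\ell$.

2. Give $A^j$ the weight $v_j=\min\{1,(8W(A^j)+t)/(4t)\}^\ell$, and give the option `stop` the weight $(3/4)^\ell$. Choose one option in proportion to these weights. Halt if it is `stop`. Otherwise let $A$ be the chosen tuple.

3. Draw $\ell$ groups of $m$ points from $U$, independently and in proportion to $w_A$. Apply $\mathtt{Agg}(2R;\cdot)$ to each group, obtaining $z_1,\dots,z_\ell$. Let $z$ be the first $z_i$ that is within $8cR$ of more than half of them. If there is none, or if $U$ is empty, let $z=o$.

4. Output $z$ and delete from $U$ all points of $\mathcal B(z,12cR)$.

---

Step 1 is a tilted sampler of length $D=O(\ell^3\sqrt m+\ell\log^5k)$ and sensitivity $K$. Define

$$\Gamma=656\,kDK^2\ell+32m\ell .$$

The first term is at most $k^{O(b)}\ell^4\sqrt m$. By the inequality of arithmetic and geometric means,

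$$\Gamma=O\big(m\ell+k^{O(b)}\ell^7\big).\tag{3}$$

Throughout this section we assume $t\ge\Gamma$.

**Claim 4.1.** *For every $U$, the following hold in a round except with negligible probability.*

1. *If a tuple $A$ is chosen, then $W(A)\ge t/8$, $\operatorname{core}(A)\subseteq\mathcal B(z,12cR)$, and at least $t/10$ points are deleted.*
2. *If $U$ satisfies the hypotheses of Lemma 3.3, then `stop` is not chosen.*

*Proof.* A tuple with $W(A^j)<t/8$ has $v_j\le2^{-\ell}$. Comparing with the weight of `stop`, the probability of choosing such a tuple is at most $\ell(2/3)^\ell$.

Suppose that $W(A)\ge t/8$. The points outside the core have negligible total weight. So the core contains at least $t/8-1\ge t/10$ points of $U$, and all samples in Step 3 lie in the core except with negligible probability.

Given such samples, each $z_i$ is, independently with probability at least $3/4$, within $2cR+2R\le4cR$ of every point of the core. Except with negligible probability, more than half of the $z_i$ are accurate in this sense. The accurate points are within $8cR$ of each other. So Step 3 finds a point $z$, and $z$ is within $8cR$ of an accurate point. This proves item 1.

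Under the hypotheses of Lemma 3.3, with probability at least $1-2^{-\ell}$ some $A^j$ has $W(A^j)\ge t/2$, and hence $v_j=1$. Then `stop` has probability at most $(3/4)^\ell$. □

**Lemma 4.2.** *If $|U|\le4kt$, then except with negligible probability, the points left by `Cover` contain no subset of size at least $t$ and diameter at most $r$.*

*Proof.* By item 1 of Claim 4.1, at most $40k$ rounds are completed. So the algorithm ends by choosing `stop`, and item 2 applies. □

**Lemma 4.3.** *The outputs of `Cover` on $U$ and on $U'=U\cup\{x\}$ are $(\Gamma/t,\ O(\delta\Gamma/t)+\text{negligible})$-close.*

*Proof.* Let $\mathtt{Cover}(U_1,U_2)$ be the variant that uses $U_1$ in Steps 1 and 2, uses $U_2$ in Step 3, and deletes from both in Step 4. We pass from $(U,U)$ to $(U',U)$, and then to $(U',U')$.

*Changing the first database.* Fix the outputs of the previous rounds. This fixes the remaining points.

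We first show that Steps 2 and 3 are $(1,\delta)$-differentially private as a function of the anchors. Each tuple has length $s\ge8\ell^2\sqrt m$. Changing one entry of $A^j$ changes $\ln w_{A^j}$ by at most $\ell/s$ everywhere. It therefore changes $\ln v_j$ by at most $\ell^2/s\le1/8$, so Step 2 is $(1/4,0)$-private. Each of the $m\ell$ draws in Step 3 is $(2\ell/s,0)$-private. By Theorem 2.1, these draws together are $(1/2,\delta)$-private, since

$$\frac{2\ell}{s}\sqrt{2m\ell^2}+2m\ell\Big(\frac{2\ell}{s}\Big)^2\le\frac{\sqrt2}{4}+\frac1{8\ell}\le\frac12 .$$

The rest of Step 3 is post-processing.

By Lemma 2.3 and Observation 3.2, adding $x$ in Step 1 gives an outcome of the round that is $(\varepsilon',2\varepsilon'\delta)$-close to the original, where $\varepsilon'=8DK^2\ell/t$. Adding $x$ in Step 2 multiplies each $v_j$ by a factor in $[1,e^{8\ell/t}]$, which costs a further $8\ell/t\le\varepsilon'$. We compose over $41k$ rounds. This shows that $\mathtt{Cover}(U,U)$ and $\mathtt{Cover}(U',U)$ are $(\varepsilon_1,O(\varepsilon_1\delta))$-close, where $\varepsilon_1=656\,kDK^2\ell/t$.

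*Changing the second database.* Now the first database is $U'$ in both runs. Call a round *special* if it is the first round in which $x$ is still present and lies in the core of the chosen tuple. We define two auxiliary processes, both of which abort if they choose a tuple with $W(A)<t/8$. Apart from this,

- $\mathcal P_0$ is $\mathtt{Cover}(U',U)$;
- $\mathcal P_1$ is the same, except that it includes $x$ in Step 3 of the special round.

By Claim 4.1, $\mathcal P_0$ is within negligible total variation of $\mathtt{Cover}(U',U)$.

Also, $\mathcal P_1$ can be coupled with $\mathtt{Cover}(U',U')$ so that they agree until one of the following happens in the latter:

- a tuple with $W(A)<t/8$ is chosen;
- $x$ is drawn in Step 3 while it is outside the core;
- $x$ survives the special round.

The first and third events have negligible probability by Claim 4.1. When $W(A)\ge t/8$, the second has probability at most $8m\ell e^{-0.4\ell}/t$ per round, which is negligible.

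Finally, $\mathcal P_0$ and $\mathcal P_1$ differ only in the $m\ell$ independent draws of the special round. Condition on everything before these draws, which has the same law in both processes. The two sampling distributions have total variation distance at most $w_A(x)/W(A)\le8/t$. Each draw enters exactly one call to `Agg`, and the draws are not used again. So the rest of the execution is the same $(1,\delta)$-private function of the draws in both processes. Lemma 2.3 with $K=1$ shows that $\mathcal P_0$ and $\mathcal P_1$ are $(\varepsilon_2,2\varepsilon_2\delta)$-close, where $\varepsilon_2=32m\ell/t$.

Since $\varepsilon_1+\varepsilon_2=\Gamma/t\le1$, the lemma follows. □

## 5 Private $k$-means and $k$-median

---

**Algorithm `Metric-Clustering`**

**Input:** A database $S$ of $n$ points of $X$. Let $N_0=4k\Gamma\ell/\varepsilon$.

1. Set $U=S$, $Y=\{o\}$, $N=n$ and $r=\Lambda/n^3$.

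2. While $N\ge N_0$ and $r<4\Lambda$:

   (a) Run `Cover` on $U$ with radius $r$ and $t=N/(4k)$. Add its outputs to $Y$, and let $U$ be the points it leaves.

   (b) If $|U|+\operatorname{Lap}(\ell/\varepsilon)\le0.45N$, halve $N$. Otherwise double $r$.

3. Assign each point of $S$ to its nearest point of $Y$, breaking ties by a fixed rule. Let $n_y$ be the number of points assigned to $y$. Let $\hat S$ be the set $Y$ with weights $(n_y+\operatorname{Lap}(4/\varepsilon))_+$.

4. Output a non-private constant-factor approximation $\hat C\subseteq Y$ for $\hat S$, computed for example by the algorithm of [13].

---

*Proof of Theorem 1.3.* The loop always ends within $O(\log n)=O(\ell/C_0)$ iterations. If it is entered at all, then $\ell\le n$. The running time now follows from Lemma 3.1.

**Privacy.** Consider first the addition of one point to the input, with the public parameter $n$ unchanged. Given the outputs of the earlier iterations, the two versions of $U$ differ by at most that point. Every call to `Cover` has $\Gamma/t\le\varepsilon/\ell$. By Lemma 4.3 and the Laplace mechanism, one iteration costs $(2\varepsilon/\ell,\ O(\delta/\ell)+\text{negligible})$. The whole loop therefore costs $(O(\varepsilon/C_0),\ O(\delta/C_0)+\text{negligible})$.

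Replacing a point is a removal followed by an addition. So for large $C_0$, Step 2 is $(\varepsilon/2,\delta)$-differentially private. Step 3 is $(\varepsilon/2,0)$-differentially private, and Step 4 is post-processing.

**Utility.** Consider the following event.

> **Event $E_2$:** Every Laplace variable is at most $\ell$ times its scale in absolute value, and every call to `Cover` with $|U|\le N$ satisfies the conclusion of Lemma 4.2.

It fails with negligible probability, and we assume that it holds. The noise in Step 2(b) is then at most $\ell^2/\varepsilon\le N/20$. So $N$ is halved only when $|U|\le N/2$, and $|U|\le N$ holds throughout.

Fix any set $C^*\subseteq X$ of at most $k$ centers. Let $f(\rho)$ be the number of points of $S$ at distance more than $\rho$ from $C^*$.

Suppose that the radius $r$ is doubled in some iteration. Then $|U|>0.4N$. The points of $U$ within $r/2$ of a given center have diameter at most $r$, so there are fewer than $t$ of them. Hence

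$$f(r/2)\ge0.4N-kt\ge N/7 .\tag{4}$$

In particular $r/2<\Lambda$. So the loop ends because $N<N_0$, and the points that are never deleted contribute at most $N_0\Lambda^p$ to $\operatorname{cost}_S(Y)$.

A point deleted at radius $r$ is within $12cR=O(chr)$ of $Y$. Since $c\le n$ and $h=O(n)$, the points deleted at the initial radius contribute $O(\Lambda^p)$.

For each later radius $r$, apply (4) at the moment when $r/2$ was doubled. It shows that at most $7f(r/4)$ points are deleted at radius $r$. The radii form a geometric sequence, so

$$\sum_rr^pf(r/4)=\sum_{x\in S}\ \sum_{r<4\operatorname{dist}(x,C^*)}r^p\le2\cdot4^p\operatorname{cost}_S(C^*).$$

Using $h\le J$, we conclude that

$$\operatorname{cost}_S(Y)\le O(cJ)^p\operatorname{cost}_S(C^*)+O(N_0\Lambda^p).\tag{5}$$

The last step is the weighting argument of [11, Section 4]. Let $S_Y$ be the set $Y$ with the exact weights $n_y$. For every set of centers $C$, the triangle inequality gives

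$$\operatorname{cost}_{S_Y}(C)\le2\operatorname{cost}_S(Y)+2\operatorname{cost}_S(C),\qquad \operatorname{cost}_S(C)\le2\operatorname{cost}_S(Y)+2\operatorname{cost}_{S_Y}(C).$$

Since $|Y|=O(k\ell)$, the costs of $C$ on $S_Y$ and on $\hat S$ differ by $O(k\ell^2\Lambda^p/\varepsilon)=O(N_0\Lambda^p)$.

Moving each center of $C^*$ to its nearest point of $Y$ at most doubles its distance to any point of $Y$. Hence $\operatorname{cost}_{\hat S}(\hat C)=O(\operatorname{cost}_{\hat S}(C^*))$. Together, these facts give

$$\operatorname{cost}_S(\hat C)=O\big(\operatorname{cost}_S(Y)+\operatorname{cost}_S(C^*)+N_0\Lambda^p\big).$$

By (3), $N_0=O(km\ell^2+k^{O(b)}\ell^8)/\varepsilon$. The theorem follows from (5), as $C^*$ was arbitrary. □

## 6 Aggregators

### 6.1 Normed spaces

The following construction is essentially that of Tsfadia et al. [18] and of Ashtiani and Liaw [1].

**Lemma 6.1.** *Let $X$ be the unit ball of a norm on $\mathbb R^d$. Let $\rho=\max_{x\in X}\|x\|_2$, and let $g$ be a standard Gaussian vector. Then $X$ has an $(m,4,\delta)$-aggregator with*

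$$m=O\big(\rho\,\mathbb E\|g\|\sqrt{\log(1/\delta)}+\log(1/\delta)\big).$$

*Proof.* Give $x_i$ the weight $(3e_i/m-2)_+$, where $e_i$ is the number of inputs within distance $r$ of $x_i$. If the total weight plus $\operatorname{Lap}(8)$ is less than $3m/4$, output $0$. Otherwise output the weighted mean plus $\sigma g$, scaled back into $X$ if necessary. Here $\sigma=\Theta(\rho r\sqrt{\log(1/\delta)}/m)$.

Replacing one input changes the weights by at most $4$ in total, so the test is $(1/2,0)$-private. If either of two neighboring inputs has total weight less than $m/2$, then both pass the test with probability at most $\delta$.

Otherwise, observe that a point with positive weight in either input is within $r$ of more than $2m/3-1$ of the $m-1$ common points. Any two such points have a common neighbor, so they are within $2r$. The two normalized weight distributions have total variation distance $O(1/m)$. So the two means differ by $O(r/m)$ in the given norm, and by $O(\rho r/m)$ in the Euclidean norm. The Gaussian mechanism makes their release $(1/2,\delta)$-private.

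If the input has diameter at most $r$, then all weights equal $1$. With probability at least $3/4$, the test passes and $\|\sigma g\|\le r$, the latter by Markov's inequality. The noisy mean is then within $2r$ of $x_1$. Scaling back into $X$ at most doubles this distance. □

For $\ell_a^d$ with $a\ge2$ we have $\rho=d^{1/2-1/a}$ and $\mathbb E\|g\|_a=O(d^{1/a}\sqrt{\log 2d})$. For the spectral norm on $d\times d$ matrices, both quantities are $O(\sqrt d)$. This proves items 1 and 2 of Corollary 1.4.

### 6.2 The Ulam metric

The Ulam distance between two orderings of $d$ symbols is the least number of symbols whose deletion makes the orderings equal. The next lemma proves item 3 of Corollary 1.4. Removing cycles from a majority graph is an idea that Chakraborty, Das and Krauthgamer [3] used for non-private Ulam medians.

**Lemma 6.2.** *The Ulam metric has an $(m,30,\delta)$-aggregator with $m=O(d\sqrt{\log(2d)\log(1/\delta)})$.*

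*Proof.* For each pair of symbols, count the inputs that put the smaller symbol first. This vector has Euclidean sensitivity at most $d$, and we release it by the Gaussian mechanism. With probability at least $3/4$, all errors are below $m/4$. Form the tournament of noisy majorities, and repeatedly delete the three vertices of a directed triangle until no such triangle remains. The remaining tournament is transitive. Output its order, followed by the deleted symbols.

Suppose that the inputs have diameter at most $r$. For each input, fix a set of at most $r$ symbols outside which it agrees with $x_1$. Call a symbol *bad* if it belongs to more than $m/10$ of these sets. There are at most $10r$ bad symbols.

Two symbols that are not bad are ordered as in $x_1$ by at least $0.8m$ inputs, and hence by the tournament. So every deleted triangle contains a bad symbol, and at most $30r$ symbols are bad or deleted. The output agrees with $x_1$ on all other symbols. □

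### 6.3 Aggregators are necessary

Our algorithm calls `Agg` only with radii $r\ge\Lambda/n^3$. For these radii, an aggregator can be recovered from clustering with $k=1$.

**Lemma 6.3.** *Let $a\ge1$. Suppose that for every ball $\mathcal B(v,L)$ in $X$ there is a $(1,\delta)$-differentially private algorithm that, given $m_0$ points of the ball, returns with probability at least $3/4$ a center of $1$-median cost at most $a\cdot\operatorname{OPT}+m_0L/50$. Then $X$ has an $(O(m_0\log^2n),\,10(a+1),\,\delta)$-aggregator for all $r\ge\Lambda/n^3$.*

*Proof.* Start with the ball $\mathcal B(o,\Lambda)$. While the current ball $\mathcal B(v,L)$ has $L\ge10(a+1)r$, do the following. Run the given algorithm on $O(\log n)$ fresh groups of $m_0$ inputs, replacing any input outside the ball by $v$. Let $\rho=(a+1)r+L/50$. Take as the new center an output that is within $2\rho$ of more than half of the outputs, or $v$ if there is none, and halve $L$. At the end, output the current center.

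There are $O(\log n)$ steps and each input is used once, so the procedure is $(1,\delta)$-private.

Suppose that the inputs have diameter at most $r$ and lie in the current ball. Each group has $\operatorname{OPT}\le m_0r$, so a successful run returns a point within $\rho$ of all the inputs. If most runs succeed, the new center is within $3\rho\le L/2$ of all the inputs, and the new ball contains them. By the Chernoff bound and a union bound, this happens in every step with probability at least $3/4$. □
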